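\documentclass[leqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\let\Im=\undefined\DeclareMathOperator{\Im}{Im}

\begin{document}

\title[The most stably singular matrix]{The most stably singular matrix: the Killip--Vi\c{s}an conjecture for every $\beta$ in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Killip and Vi\c{s}an conjectured which initial data maximize the density at the origin, at time one, of Dyson Brownian motion with $n$ particles and parameter $\beta$. We prove their conjecture for every $\beta>0$ and all $n\geq n_0(\beta)$. In these dimensions:

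(i) Every maximizer places all particles at a single point.

(ii) This point is zero if $\beta\leq1$ or $n$ is odd. Otherwise, there are exactly two choices, $\pm x_{n,\beta}$, and $x_{n,\beta}\sim\pi\sqrt{\beta/(8n)}$.
\end{abstract}

\maketitle

\section{Introduction}

Which self-adjoint matrix $A$ is most likely to remain nearly singular after the addition of Gaussian noise $X$? This question was raised by Killip and Vi\c{s}an \cite{KV}, who observed that it asks us to maximize the density of eigenvalues of $A+X$ at the origin. For GOE, GUE, and GSE noise, these eigenvalues are the time-one values of the diffusion
\begin{equation}\label{DBM}
d\lambda_j=dB_j+\tfrac\beta2\sum_{k\neq j}\frac{dt}{\lambda_j-\lambda_k},\qquad \lambda(0)=a\in\R^n,
\end{equation}
with $\beta=1,2,4$, where $a$ lists the eigenvalues of $A$. For any $\beta>0$, let $\rho_n(a)$ denote the one-point function of $\lambda(1)$ at the origin, and write $\one=(1,\ldots,1)$. The conjecture that closes \cite{KV} describes the maximizers of $\rho_n$. We prove it in large dimension.

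\begin{thm}\label{T:main}
For each $\beta>0$ there exists $n_0(\beta)$ so that for $n\geq n_0(\beta)$, the maximizers of $\rho_n$ over $\R^n$ are precisely
$$
a=\begin{cases}0&\text{if $\beta\leq1$ or $n$ is odd,}\\ \pm x_{n,\beta}\one&\text{if $\beta>1$ and $n$ is even,}\end{cases}
$$
for some $x_{n,\beta}>0$. As $n\to\infty$, we have $x_{n,\beta}\sim\pi\sqrt{\beta/(8n)}$ and $\max\rho_n\sim\frac1\pi\sqrt{2n/\beta}$.
\end{thm}

The conjecture was made for all $n$. We do not treat small $n$, our argument gives no explicit value for $n_0(\beta)$, and we claim no uniformity in $\beta$.

In \cite{KV}, Sonin's argument is used to find the best multiple of $\one$ when $\beta=2$. For general $A$ and $\beta=1,2$, the bound $\rho_n\leq C\sqrt n$ is proved in \cite{APSSS}. Theorem~\ref{T:main} identifies the best constant in such estimates: for the three matrix models,
$$
\PP\{\|(A+X)^{-1}\|\geq\eps^{-1}\}\leq2\eps\max\rho_n,
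$$
and this is sharp as $\eps\to0$. The leading term of $\max\rho_n$ agrees with Biane's bound for free convolutions \cite{Bi}.

Leading-order information cannot locate the maximizers. Moving one particle to infinity changes the semicircle approximation by a relative amount $n^{-1}$, while the density has oscillations of relative size $n^{-2/\beta}$. These were computed for even $\beta$ by Desrosiers and Forrester \cite{DF}; see \cite{As} for the analogous term in the $\mathrm{Sine}_\beta$ pair correlation. Near its peak, the semicircle drops by a relative amount $n^{-2}$ over one oscillation. This is why the answer changes at $\beta=1$.

After some preliminaries, we show in Section~\ref{S:3} that in any near maximizer, most particles start close to the origin. In Section~\ref{S:4}, a maximum principle compares dimensions $n$ and $n-1$ in order to deal with the remaining particles. In Section~\ref{S:5}, the FKG inequality shows that a maximizer without outliers is exactly scalar. Sections~\ref{S:6} and~\ref{S:7} describe the oscillations for scalar data. In Section~\ref{S:8}, we build a monotone envelope, in the spirit of Sonin, and complete the proof.

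Throughout, $\beta$ is fixed, constants may depend on it, and $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-J})$ for every $J$. We write $\rho=\rho_n$ and
$$
\theta=\tfrac\beta2,\quad \nu=\tfrac2\beta,\quad \bar\rho_n=\tfrac1\pi\sqrt{n/\theta},\quad M_n=\sup_a\rho_n(a),\quad m_n=\sup_x\rho_n(x\one).
$$

\section{Dependence on the initial data}\label{S:2}

For ordered data, \eqref{DBM} has a unique strong solution with $\lambda_1\leq\cdots\leq\lambda_n$, and each term of the drift is integrable in time \cite{CL}. The drift is minus the gradient of a convex function.

We need the following facts from Dunkl theory; see \cite{Ro}. Let $s_{kl}$ exchange $a_k$ and $a_l$. The operators
$$
T_k=\partial_k+\theta\sum_{l\neq k}\frac{1-s_{kl}}{a_k-a_l}
$$
commute, sum to $D:=\sum\partial_k$, and obey $[T_k,a_l]=-\theta s_{kl}$ for $k\neq l$. The Dunkl kernel $\cK(a,y)$ is the entire solution of $T_k\cK=y_k\cK$ with $\cK(0,y)=1$. It is unchanged by swapping $a$ and $y$, or by permuting both in the same way. As a function of $y$, it is the Laplace transform of a probability measure on the convex hull of the rearrangements of $a$. The heat kernel
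$$
H(a,y)=c_{n,\beta}\,e^{-(|a|^2+|y|^2)/2}\,\cK(a,y)\prod_{i<j}|y_i-y_j|^{\beta}
$$
is a probability density in $y$, and the associated operator commutes with each $T_k$. Sorting a sample from $H(a,\cdot)$ gives the law of $\lambda(1)$; see \cite{De}.

Let $\cB(a,y)$ and $P(y)$ be the averages of $\cK$ and $H$ over rearrangements of $y$. Then $\log\cB$ is convex and symmetric in $y$, so
\begin{equation}\label{hmono}
h:=\nabla_y\log\cB\qtq{satisfies}(h_i-h_j)(y_i-y_j)\geq0.
\end{equation}

Let $\rho_{(j)}$ be the density of $\lambda_j(1)$ at zero and let $\bar\lambda_j=\E\lambda_j(1)$. The measure $\Pi=\sum_j\delta(y_j)\PP\{\lambda(1)\in dy\}$ has total mass $\rho(a)=\sum\rho_{(j)}$.

\begin{lmm}\label{L:conc}
We have $M_n\leq n^{3/2}$ and, for all $a$ and $t>0$,
$$
\PP\{|\lambda_j(1)-\bar\lambda_j|\geq t\}\leq2e^{-t^2/2},\qquad \Pi\{\max_j|y_j-\bar\lambda_j|\geq2t\}\leq3n^{5/2}e^{-t^2/2}.
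$$
\end{lmm}

\begin{proof}
The variable $Z=\frac1n\sum B_j(1)$ is $N(0,\frac1n)$ and independent of $\lambda(1)-Z\one$. By the convexity noted above, both $\lambda(1)$ and $\lambda(1)-Z\one$ are $1$-Lipschitz functions of the noise in the Cameron--Martin norm. Now apply Gaussian concentration, and integrate each delta function against the density of $Z$.
\end{proof}

Let $N(a)$ be the expected number of positive particles at time one and let $v_k=\partial_kN$. Then $\rho=DN=\sum v_k$. The first equation in \eqref{kaneko} is a system of the type found by Kaneko \cite{Ka} for Selberg integrals.

\begin{lmm}\label{L:pde}
We have $v_k=\int\delta(y_k)H(a,y)\,dy>0$ and
\begin{equation}\label{kaneko}
(T_k+a_k)v_k=0,\qquad (T_k+a_k)\partial_k\rho=-v_k.
\end{equation}
If $f$ is $v_k$ or $\rho$, then $\log f+\frac12|a|^2$ is convex and $|\nabla\log f|^2\leq2\log(M_n/f)$.
\end{lmm}

\begin{proof}
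On symmetric functions, $T_k=\partial_k$. Commuting $T_k$ with the heat operator applied to $\sum\varphi(y_j)$, and letting $\varphi$ approach a step function, gives the formula for $v_k$. The first equation follows from $(T_k+a_k)H=y_kH$. Applying $D$ gives the second, since $Dv_k=\partial_k\rho$. Lastly, $e^{|a|^2/2}f$ is the Laplace transform of a positive measure. This gives convexity and hence $\log M_n\geq\log f(a+\nabla\log f)\geq\log f+\frac12|\nabla\log f|^2$.
\end{proof}

The next lemma rests on the monotonicity of gaps; compare \cite{AH} for $\beta=2$.

\begin{lmm}\label{L:gap}
If $a$ is ordered, then $|\bar\lambda_j|\leq\|a\|_\infty+3\sqrt{\theta n}$ and, for $1\leq d\leq n$,
$$
\sum_{k>n-d}v_k\leq d\sum_j\frac{\rho_{(j)}}{n-j+1}.
$$
\end{lmm}

\begin{proof}
The difference $\eta=\lambda'-\lambda$ of two solutions with the same noise is absolutely continuous, and
$$
\dot\eta_j=\sum_{k\neq j}c_{jk}(\eta_k-\eta_j),\qquad c_{jk}=\frac{\theta}{(\lambda_j-\lambda_k)(\lambda_j'-\lambda_k')}>0.
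$$
Thus $\sum\eta_j$ is constant, $\min\eta_j$ does not decrease, and $\max\eta_j$ does not increase. Comparison with zero data proves the first claim, since the extreme particles are then asymptotic to $\pm2\sqrt{\theta n}$; see \cite{AGZ}.

The increments $\delta_j=\eta_{j+1}-\eta_j$ obey $\dot\delta_j=\sum_iQ_{ji}\delta_i$. Here $Q_{ji}$ equals $\sum_{k>i}(c_{j+1,k}-c_{jk})\geq0$ for $i>j$ and $\sum_{k\leq i}(c_{jk}-c_{j+1,k})\geq0$ for $i<j$. Moreover, $\sum_jQ_{ji}=-\sum_{k\leq i}c_{nk}-\sum_{k>i}c_{1k}\leq0$. Hence $\sum\max(-\delta_j,0)$ does not increase.

Now obtain $\lambda'(0)$ by raising the top $d$ entries of $a$ by $\eps$. Then $\eta_j(1)$ is non-negative, non-decreasing in $j$, and sums to $d\eps$. So $\eta_j(1)\leq d\eps/(n-j+1)$. It remains to differentiate $N$ at $\eps=0$.
\end{proof}

\begin{lmm}\label{L:esc}
Fix $n$. Suppose $m$ entries of $a$ converge to $a'\in\R^m$, while $d$ tend to $+\infty$ and the rest to $-\infty$. Then $N(a)\to N(a')+d$ and $\rho_n(a)\to\rho_m(a')$. Consequently, $M_{n-1}\leq M_n$ and $\limsup_{|a|\to\infty}\rho_n(a)\leq M_{n-1}$.
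\end{lmm}

\begin{proof}
By It\^o's formula, $|\lambda(t)-a|^2-(n+\theta n^2)t$ is a local supermartingale, so the displacements are tight. Thus the force exerted on the $m$ remaining particles by the departing ones tends to zero. By convexity, these $m$ particles converge in probability to the solution started from $a'$. Lemma~\ref{L:pde} makes the densities equicontinuous, so they also converge.
\end{proof}

\section{The optimal constant}\label{S:3}

\begin{prop}\label{P:crude}
We have $M_n\sim m_n\sim\bar\rho_n$ and, uniformly in $a$,
\begin{equation}\label{semi}
D^2\rho\geq-o(n^{3/2}).
\end{equation}
Suppose $a\in\R^n$ is ordered and $\rho_n(a)\sim\bar\rho_n$ along a sequence $n\to\infty$. Then all but $o(n)$ entries of $a$ are $o(\sqrt n)$ and, for large $n$,
\begin{equation}\label{top}
\sum_{k>n-d}v_k\leq\frac{5d\bar\rho_n}{n}\qtq{for all}1\leq d\leq n.
\end{equation}
\end{prop}

\begin{proof}
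\emph{Step 1: local averages.} For a vector field $V=(\xi(y_i))_i$, two integrations by parts give
$$
\E\bigl|P^{-1}\operatorname{div}(PV)\bigr|^2=\E\Bigl[\sum|\xi'(y_i)|^2-\nabla^2\log P(V,\bar V)\Bigr].
$$
There are no boundary terms, because such fields are tangent to the hyperplanes $y_i=y_j$. The factor $\cB$ contributes a non-positive amount to the right side.

Put $u_i=y_i/\sqrt{\theta n}$ and $\hat h_i=h_i/\sqrt{\theta n}$, and define
$$
g(\zeta)=\frac1n\sum\frac1{u_i-\zeta},\qquad\Sigma(\zeta)=\frac1n\sum\frac{\hat h_i}{u_i-\zeta},\qquad e(\zeta)=g^2+\zeta g+1-\Sigma.
$$
For $\xi(y)=(y-\sqrt{\theta n}\,\zeta)^{-1}$, we find $P^{-1}\operatorname{div}(PV)=-ne(\zeta)-(1-\theta)\sum\xi(y_i)^2$. As $\sum|\xi(y_i)|^2=\Im g/(\theta\Im\zeta)$, it follows that
\begin{equation}\label{ward}
\E|e(\zeta)|^2\leq Cn^{-2}\bigl[1+\E(\Im g(\zeta))^2/(\Im\zeta)^2\bigr].
\end{equation}

Let $z=iL/n$ with $1\leq L\leq n$, and let $t=\Im g(z)$. Give the index $i$ probability proportional to $|u_i-z|^{-2}$. Write $\bar h$ for the resulting mean of $\hat h$ and $\operatorname{cov}$ for the covariance. Then
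$$
\Sigma(\zeta)-\bar hg(\zeta)=\frac{t}{\Im z}\operatorname{cov}\bigl(\hat h,q_\zeta(u)\bigr)\qtq{with}q_\zeta(u)=\frac{|u-z|^2}{u-\zeta}.
$$
Let $\Gamma$ be the value of this expression at $\zeta=z$. Since $q_z(u)=u-\bar z$, \eqref{hmono} gives
\begin{equation}\label{lip}
\Gamma\geq0\qtq{and}|\Sigma(\zeta)-\bar hg(\zeta)|\leq\operatorname{Lip}(q_\zeta)\,\Gamma.
\end{equation}
At $z$, we have $g^2+(z-\bar h)g+1-\Gamma=e$. Multiplying by $\bar g$ and taking imaginary parts,
\begin{equation}\label{cubic}
t\bigl(|g(z)|^2-1+\Gamma\bigr)\leq|g(z)||e(z)|.
\end{equation}
As $|g|\geq t$, this implies $t^2\leq1+|e(z)|$. So \eqref{ward} yields $\E t^2\leq1+C/L$.

Now $\bar\rho_n\E t$ is the average of $R(x):=\rho(a-x\one)$ against the Poisson kernel of width $L\sqrt{\theta/n}$. By Lemma~\ref{L:pde}, $R(x)+R(-x)\geq2e^{-nx^2/2}R(0)$. Taking $L=1$, we get $M_n\leq C\sqrt n$.

\emph{Step 2: pointwise values.} We argue in the manner of Mermin and Wagner \cite{MW}. Let $\chi\in C^\infty_c(\R)$ with $\chi(0)=1$. In the integrals defining $R(\pm x)$, substitute $y_i\mapsto y_i\pm x\chi(y_i/\sqrt n)$. Bound the arithmetic mean of the two integrands below by their geometric mean, use the log-convexity of $\cB$, and send $x\to0$. This gives
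$$
R''(0)\geq-Cn\int\biggl[\int\chi^2\,d\mu+\iint\Bigl|\frac{\chi(u)-\chi(u')}{u-u'}\Bigr|^2d\mu(u)\,d\mu(u')\biggr]d\Pi,
$$
where $\mu$ is the empirical measure of $y/\sqrt n$.

Outside a set of negligible $\Pi$-measure, $|y_j-\bar\lambda_j|\leq\log n$ for all $j$. By Step 1 and Lemma~\ref{L:conc}, an interval of length $\ell\geq1$ contains at most $C\ell\sqrt n$ of the $\bar\lambda_j$. So vague limits of these measures $\mu$ have density at most $C$, and the bracket is at most $C\|\chi\|_{H^{1/2}}^2+o(1)$. As $\|\chi\|_{H^{1/2}}$ can be made arbitrarily small, \eqref{semi} follows.

Thus $2R(0)-R(x)-R(-x)\leq\min\{o(n^{3/2})x^2,C\sqrt n\}$. If $L\to\infty$ slowly enough, we deduce
\begin{equation}\label{upper}
\rho(a)\leq\bar\rho_n\bigl(\E t+o(1)\bigr)\leq\bar\rho_n\bigl(1+o(1)\bigr).
\end{equation}
The semicircle law \cite{AGZ} provides the matching lower bound for $m_n$.

\emph{Step 3: near equality.} Suppose $\rho(a)\sim\bar\rho_n$. Then $\E t\to1$ by \eqref{upper}, and so $t\to1$ in $L^2$. By \eqref{ward} and \eqref{cubic}, $g(z)\to i$ and $\Gamma\to0$ in probability. The equation at $z$ then gives $\bar h\to0$. By \eqref{lip}, $g^2+\zeta g+1\to0$ in probability whenever $\zeta$ stays in a compact subset of the upper half-plane. Hence the $u_i$ obey the semicircle law. In particular, $\bar\lambda_j\geq c\sqrt n$ for $j\geq3n/4$, and these $\rho_{(j)}$ are negligible. Now \eqref{top} follows from Lemma~\ref{L:gap}.

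Let $g_s$ be the analogue of $g$ at time $s$. Away from the real axis, It\^o's formula gives $\partial_sg_s=g_s\partial_\zeta g_s$, up to a drift and a martingale of size $O(1/n)$. Applying Gronwall's inequality along $\zeta_s=3i-sg_0(3i)$, we get $g_1(\zeta_1)-g_0(3i)\to0$. The quadratic equation at $\zeta_1$ then becomes $3ig_0(3i)+1\to0$. Its real part reads $\frac1n\sum a_k^2/(a_k^2+9\theta n)\to0$.
\end{proof}

\section{Outliers}\label{S:4}

Adding a particle raises $\bar\rho_n$ by about $\bar\rho_n/(2n)$. The goal of this section is to show that an outlier contributes strictly less.

\begin{prop}\label{P:out}
For each $\eps>0$ there is $c_\eps<\frac12$ with the following property. If $n$ is large and
\begin{equation}\label{gain}
M_n>M_{n-1}+c_\eps\bar\rho_n/n,
\end{equation}
then $\rho_n$ attains its supremum and every maximizer obeys $\|a\|_\infty\leq\eps\sqrt{\theta n}$.
\end{prop}

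\begin{proof}
Choose $\delta>0$ so that $c_\eps:=\frac{1+\delta}{2(1+\eps^2)}+6e\delta<\frac12$. By Lemma~\ref{L:esc}, maximizers exist. Suppose, along a sequence $n\to\infty$, that some maximizer has largest entry $x_0\sqrt{\theta n}$ with $x_0>\eps$. As $\rho$ is even, it suffices to exclude this. Define
$$
\kappa\bigl(x\sqrt{\theta n}\bigr)=\frac{\bar\rho_n}{n}K(x)\qtq{where}K(x)=\frac{1+\delta}{2(1+x^2)}+6e\delta\Bigl(\frac{x_0}{x}\Bigr)^{1/\delta}.
$$

We maximize $\rho(a)-\kappa(a_n)$ subject to $a_n>0$ and $a_l\leq\min(a_n,x_0\sqrt{\theta n})$ for $l<n$. The supremum is at least $M_n-\kappa(x_0\sqrt{\theta n})>M_{n-1}$, so it is attained at some ordered $a$. As $\rho(a)>M_{n-1}$, Proposition~\ref{P:crude} applies to $a$. As $\kappa$ decreases, $a_n=x\sqrt{\theta n}$ with $x\geq x_0$.

At this point, $\partial_l\rho\geq0$ for $l<n$ and $\partial_n\rho\leq\kappa'<0$. By symmetry of $\rho$, this forces $a_n>a_{n-1}$. Therefore $\partial_n\rho=\kappa'$ and $\partial_n^2\rho\leq\kappa''$. With $u_l=(a_n-a_l)^{-1}$ and $W=a_n+\theta\sum_{l<n}u_l$, the equations \eqref{kaneko} read
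\begin{equation}\label{k2}
\partial_nv_n+Wv_n=\theta\sum_{l<n}u_lv_l,\qquad\partial_n^2\rho+W\partial_n\rho=\theta\sum_{l<n}u_l\partial_l\rho-v_n.
\end{equation}
Since $|\kappa''|\leq C|\kappa'|$, the second equation gives
\begin{equation}\label{vlow}
v_n\geq(1-o(1))W|\kappa'(a_n)|.
\end{equation}

If $x\leq(1+\delta)x_0$, then $W|\kappa'|\geq a_n|\kappa'|\geq6\bar\rho_n/n$. This contradicts \eqref{top} with $d=1$.

Otherwise, $u_l\leq(1+\delta)/(\delta a_n)$ for all $l<n$. By Proposition~\ref{P:crude}, $u_l\sim1/a_n$ except for the lowest and highest $o(n)$ indices. The lowest have smaller $u_l$, while by \eqref{top} the highest carry total weight $\sum v_l=o(\bar\rho_n)$. Thus
$$
W\geq(1-o(1))\sqrt{\theta n}\,(x+x^{-1})\qtq{and}\sum u_lv_l\leq(1+o(1))\bar\rho_n/a_n.
$$
By \eqref{vlow} and Lemma~\ref{L:pde}, $|\partial_n\log v_n|\leq C\sqrt{\log(nx)}=o(W)$. The first equation in \eqref{k2} and \eqref{vlow} now give $W^2|\kappa'|\leq(1+o(1))\theta\bar\rho_n/a_n$. This says $|K'(x)|\leq(1+o(1))x(1+x^2)^{-2}$, contrary to the definition of $K$.
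\end{proof}

\section{Maximizers without outliers}\label{S:5}

Write $\bar a=\frac1n\sum a_k$ and $\sigma^2=\frac1n\sum(a_k-\bar a)^2$. We first determine the sign of the mixed derivatives of $\log\cB$ at weak coupling. For expansions of matrix integrals in this regime, see \cite{CGM}.

\begin{lmm}\label{L:HT}
There is $\eps_0>0$ so that if $n$ is large, $\|a-\bar a\one\|_\infty\|y\|_\infty\leq\eps_0n$, and $i\neq j$, then
$$
-\frac{2\sigma^2}{\theta n^2}\leq\frac{\partial^2\log\cB}{\partial y_i\partial y_j}\leq-\frac{\sigma^2}{2\theta n^2}.
$$
\end{lmm}

\begin{proof}
As $\cB(a+x\one,y)=e^{x\sum y_i}\cB(a,y)$, we may assume $\bar a=0$ and $a\neq0$. After rescaling, it suffices to study $\cB(\eps\theta na,y)$ where $\|a\|_\infty=1$, $\|y\|_\infty\leq\frac13$, and $\eps$ is small. We must show that the mixed derivatives of its logarithm are $-\theta\eps^2\sigma^2$ up to a factor of two.

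\emph{Step 1: random transpositions.} On the rearrangements of $a$, let $U$ solve
\begin{equation}\label{stir}
\partial_sU=\theta\sum_{k<l}(s_{kl}-1)U+e^{-s}\eps\theta n\langle a,y\rangle U,\qquad U|_{s=0}=1.
\end{equation}
Since $\sum a_kT_k=a\cdot\nabla+\theta\sum_{k<l}(1-s_{kl})$, the function $\cK(e^{-s}\eps\theta na,y)$ solves the adjoint equation. The average of their product is therefore constant, and so $\cB(\eps\theta na,y)$ is the limit of the average of $U$ as $s\to\infty$.

We seek $U\approx e^{nF}$, where $F$ is a power series in the variables
$$
\alpha_k=\tfrac1n\sum a_i^k,\qquad\eta_l=\tfrac1n\sum y_i^l,\qquad q_{kl}=\tfrac1n\sum a_i^ky_i^l-\alpha_k\eta_l\qquad(k,l\geq1).
$$
A transposition changes only $q$. It adds $\delta/n$, where $\delta_{kl}=-(b^k-b'^k)(w^l-w'^l)$ and $(b,w)$, $(b',w')$ are the two pairs $(a_i,y_i)$ involved. Averaging over both pairs is the linear map
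$$
\langle b^kw^lb'^{k'}w'^{l'}\rangle=(q_{kl}+\alpha_k\eta_l)(q_{k'l'}+\alpha_{k'}\eta_{l'}),
$$
with $\alpha_0=\eta_0=1$ and $q_{k0}=q_{0l}=0$. Let $\nabla F=n[F(q+\delta/n)-F(q)]$, and let $\cN$ multiply each monomial by its degree in $q$. Note that $\frac12\langle\delta\cdot\partial_qF\rangle=-\cN F$. In the time $\tau=\theta ns$, equation \eqref{stir} becomes
\begin{equation}\label{Feq}
\begin{gathered}
\partial_\tau F+\cN F=\eps e^{-\tau/(\theta n)}q_{11}+\mathcal R(F),\\
\mathcal R(F)=\tfrac12\langle\nabla F-\delta\cdot\partial_qF\rangle+\tfrac12\langle e^{\nabla F}-1-\nabla F\rangle.
\end{gathered}
\end{equation}

\emph{Step 2: an approximate solution.} Treat all variables as indeterminates. Give $\alpha_k,\eta_l,q_{kl}$ weight $4$, and give $b,w,b',w'$ weight $1$. Define the norm of a series as the sum, over its monomials, of the product of the weights times $\sup_\tau e^{\tau/(\theta n)}|\text{coefficient}|$. This is a Banach algebra norm, and $\langle\cdot\rangle$ is bounded. If $F$ has degree at most $\sqrt n$ in $q$, the binomial theorem gives
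$$
\|\nabla F\|\leq C\|\cN F\|\qtq{and}\|\nabla F-\delta\cdot\partial_qF\|\leq Cn^{-1/2}\|\cN F\|.
$$
Moreover, if $(\partial_\tau+\cN)F=G$ with $F(0)=0$, then $\|\cN F\|\leq2\|G\|$.

Discard from $\mathcal R$ all terms of degree above $\sqrt n$ in $q$. By contraction mapping, the part of \eqref{Feq} of positive degree then has a solution
$$
F^+=\eps\varphi(\tau)q_{11}+O(\eps^2),\qtq{where}\varphi'+\varphi=e^{-\tau/(\theta n)},\quad\varphi(0)=0,
$$
in the norm $\|\cN\cdot\|$. The first part of $\mathcal R$ vanishes on $q_{11}$, so
$$
\mathcal R(F^+)=\tfrac14\eps^2\varphi^2\langle\delta_{11}^2\rangle+O(\eps^3+\eps^2n^{-1/2}).
$$
The part $F^0$ of degree zero does not enter $\mathcal R$ and is found by integration. Using $\int\varphi^2=\frac12\theta n+O(1)$, we obtain
\begin{equation}\label{F0}
nF^0(\infty)=\tfrac12\theta n^2\eps^2\bigl[(\alpha_2-\alpha_1^2)(\eta_2-\eta_1^2)+G\bigr],
\end{equation}
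where $G(\alpha,\eta)$ has weighted $\ell^1$ norm $O(\eps+n^{-1/2})$. Every monomial of $G$ contains some $\alpha_k$, because each $\delta_{kl}$ has positive degree in $(b,b')$.

\emph{Step 3: evaluation.} Let $\|y\|_\infty\leq\frac12$. Then $|q_{kl}|\leq2$, so the discarded terms total $O(\eps^22^{-\sqrt n}e^{-\tau/(\theta n)})$. By the maximum principle for \eqref{stir}, $\log\cB-nF^0(\infty)=O(\eps^2n^22^{-\sqrt n})$. The third partial derivatives of this difference in $y$ are $O(\eps^2n^3)$. By interpolation, its second derivatives are $\eps^2$ times a negligible quantity when $\|y\|_\infty\leq\frac13$.

Finally, $\alpha_1=0$, $|\alpha_k|\leq\alpha_2=\sigma^2$, and $\sigma^2\geq\frac1n$. Also $|\partial_i\eta_l|\leq\frac1n$ and $\partial_i\partial_j\eta_l=0$. So \eqref{F0} gives $\partial_i\partial_j\log\cB=-\theta\eps^2\sigma^2[1+O(\eps+n^{-1/2})]$.
\end{proof}

\begin{prop}\label{P:scalar}
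There is $\eps_1>0$ so that for large $n$, every maximizer of $\rho_n$ with $\|a\|_\infty\leq\eps_1\sqrt{\theta n}$ is a multiple of $\one$.
\end{prop}

\begin{proof}
Consider the probability measure on $y_1<\cdots<y_{n-1}$ with density proportional to $P(y_1,\ldots,y_{n-1},0)$. In this proof, expectations refer to this measure. Let $Y=\sum y_i$. Symmetrizing the formula for $v_k$ shows that
$$
\sum_k(a_k-\bar a)v_k=\rho\,\E(h_n-\bar a).
$$
Replacing $a$ by $a+x\one$ leaves $h_n-\bar a$ unchanged and tilts the measure by $e^{xY}$. At a maximizer, $Dv_k=\partial_k\rho=0$ for all $k$. Hence, using \eqref{semi},
\begin{equation}\label{cov0}
\Cov(h_n,Y)=0\qtq{and}\Var Y=n+D^2\rho/\rho\geq n/2.
\end{equation}

Now condition on $\|y\|_\infty\leq5\sqrt{\theta n}$. For small $\eps_1$, Lemma~\ref{L:HT} applies there. It shows that for $i\neq j$,
$$
\partial_i\partial_j\log P\geq\frac{2\theta}{(y_i-y_j)^2}-\frac{2\eps_1^2}{n}\geq0.
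$$
The domain is a convex sublattice of $\R^{n-1}$, and factors depending on one coordinate do not affect the lattice condition. So $P(y\vee y')P(y\wedge y')\geq P(y)P(y')$. By the FKG inequality \cite{KR}, increasing functions are then non-negatively correlated. By Lemma~\ref{L:HT} again, $h_n+\sigma^2Y/(2\theta n^2)$ is non-increasing in $y_1,\ldots,y_{n-1}$. Under the conditioned measure, therefore,
$$
\Cov(h_n,Y)\leq-\frac{\sigma^2}{2\theta n^2}\Var Y.
$$

The Hessian of $\log\cB$ is the covariance of a measure supported within distance $\sigma\sqrt n$ of $\bar a\one$. Thus $|h_n-\bar a|\leq n\sigma^2|y|$ for all $y$. By Lemmas~\ref{L:conc} and~\ref{L:gap}, removing the conditioning changes each side by $\sigma^2$ times a negligible quantity. In view of \eqref{cov0}, we must have $\sigma=0$.
\end{proof}

\section{Oscillations for scalar data}\label{S:6}

Let $R_n(x)=\rho_n(x\one)$, which is the one-point function of the Gaussian $\beta$-ensemble. We measure position by the semicircle counting function
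$$
s=\frac1{2\pi\theta}\int_0^x\sqrt{4\theta n-x'^2}\,dx'\qtq{and write}R_n(x)=\bar\rho_nS(s/n)g_n(s).
$$
Here $S(s/n)=\sqrt{1-x^2/(4\theta n)}$. The function $S$ is smooth, even, and independent of $n$, with $S''(0)=-\pi^2/4$.

Since $R_n\leq C\sqrt n$ is a positive measure convolved with $N(0,\frac1n)$, we have $|R_n^{(l)}|\leq C_ln^{(l+1)/2}$. Thus $g_n$ and each of its derivatives are bounded on $|s|\leq n/3$, uniformly in $n$.

\begin{lmm}\label{L:rec}
There are differential operators $P_j^\pm(t,\partial_s)$ with smooth real coefficients so that for every $J$ and all $|s|\leq n/4$,
\begin{equation}\label{rec}
g_{n+1}(s\pm\tfrac12)=g_n(s)+\sum_{1\leq j<J}n^{-j}P_j^\pm(\tfrac sn,\partial_s)g_n(s)+O(n^{-J}).
\end{equation}
This may be differentiated in $s$. Moreover, $P_1^\pm=\alpha_\pm(t)\partial_s+\gamma_\pm(t)\partial_s^2$ with $\gamma_\pm(0)=\nu/(4\pi^2)$.
\end{lmm}

\begin{proof}
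By evenness, it suffices to treat the upper sign. Let $u(r,E)$ be the value of $N-\frac n2$ at $\sqrt{\theta n}\,(E,\ldots,E,E+r)$. With $V=r^2+Er+1$, equation \eqref{kaneko} says
$$
\mathcal Pu:=Vu_r+\tfrac1n(\nu ru_{rr}-u_E)=0.
$$
(Compare the edge equation in \cite{BV}.) By Lemma~\ref{L:esc}, $u(\infty,E)=\frac12+f(E)$, where $f(E)=\int_0^{\sqrt{\theta n}E}R_{n-1}$.

We work on $r\in[0,\infty]$ and $E\in[-\frac32,1]$. Let $\varphi=\int_r^\infty V^{-1}\,dr$ and $f_l=n^{-l}f^{(l)}(E-\varphi/n)$. The $f_l$ are bounded for $l\geq1$. For any $b(r,E)$,
\begin{multline*}
\mathcal P(bf_l)=Vb_rf_l+\tfrac1n\Bigl[(\nu rb_{rr}-b_E)f_l\\
+\bigl(2\nu rb_rV^{-1}+\nu rb(V^{-1})_r+b\varphi_E\bigr)f_{l+1}+\nu rbV^{-2}f_{l+2}\Bigr].
\end{multline*}
By integrating from $r=\infty$, we can therefore choose successive coefficients $b_{jl}$ so that
$$
\tilde u=\tfrac12+f_0+\sum_{1\leq j<J}\ \sum_{1\leq l\leq2j}n^{-j}b_{jl}f_l\qtq{satisfies}\mathcal P\tilde u=O(n^{-J}).
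$$
These coefficients are smooth, also in $1/r$ at infinity, where they vanish. In particular, $b_{12}(0,0)=\nu\int_0^\infty r(1+r^2)^{-3}dr=\nu/4$.

For large $C$, the function
$$
\Psi=Cn^{-J}\varphi+Cn\exp\{-\sqrt n\,(E+\tfrac32-\tfrac2n\varphi)\}
$$
obeys $\mathcal P\Psi<-|\mathcal P\tilde u|$. It dominates $|u-\tilde u|$ at $r=\infty$ and at $E=-\frac32$. At a maximum located anywhere else, including $r=0$ or $E=1$, a function $w$ has $\mathcal Pw\leq0$. Hence $|u-\tilde u|\leq\Psi$. Setting $r=0$ gives an expansion of $\int_0^xR_n$ for $|E|\leq1$.

Now pass to the variable $s$. Write $E=2\sin\vartheta$, so that $s=\frac n\pi(\vartheta+\sin\vartheta\cos\vartheta)$ and $\varphi(0,E)=(\frac\pi2-\vartheta)/\cos\vartheta$. In dimension $n-1$, the point $\sqrt{\theta n}\,(E-\varphi/n)$ has counting function
$$
s-\tfrac1\pi\vartheta-\tfrac1\pi(\tfrac\pi2-\vartheta)+O(\tfrac1n)=s-\tfrac12+O(\tfrac1n).
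$$
The error has an expansion in $1/n$ that is smooth in $s/n$. Also, $\frac1n\partial_E=\frac1\pi\cos\vartheta\,\partial_s$. We obtain \eqref{rec} by applying Taylor's theorem, differentiating once, and replacing $n$ by $n+1$. The remainder may be differentiated by interpolation, because its derivatives are bounded and $J$ is arbitrary.
\end{proof}

\begin{prop}\label{P:harm}
Given $\eps>0$, there are $c>0$ and functions $A_k=A_{n,k}$ on $[-c,c]$ with $A_{-k}(t)=\overline{A_k(t)}=A_k(-t)$ so that
$$
g_n(s)=\sum_{k\in\Z}A_k(s/n)e^{2\pi iks}\qtq{for}|s|\leq cn.
$$
For all $j$ and $l$, they satisfy
$$
\|A_0-1\|_{C^j}=o(1),\qquad\|A_1\|_{C^j}=O(n^{-\nu+\eps}),\qquad\sum_{k\geq2}k^l\|A_k\|_{C^j}=O(n^{-2\nu}).
$$
\end{prop}

\begin{proof}
Let $\Delta g(s)=g(s+1)-g(s)$. The two signs in \eqref{rec} give two expansions of $g_{n+1}(s+\frac12)$. Subtracting them expresses $\Delta g_n$ as $n^{-1}$ times a combination of $g_n$ and its derivatives at $s$ and $s+1$, with coefficients smooth in $s/n$. By induction, $\Delta^j\partial^lg_n=O(n^{-j})$ for all $j$ and $l$. These bounds persist after multiplying by an even cutoff in $s/n$ that equals one on $[-\frac16,\frac16]$ and is supported in $[-\frac15,\frac15]$.

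Choose $\kappa$ with $\hat\kappa\in C_c^\infty(-2\pi,2\pi)$ real and even and $\sum\hat\kappa(\xi+2\pi k)=1$. Define $A_k(s/n)=\kappa*(e^{-2\pi iks}g_n)$, using the cut-off $g_n$. This gives the stated series and symmetries. As $\xi^j\hat\kappa(\xi)/(e^{i\xi}-1)^j$ is smooth, integration by parts yields
\begin{equation}\label{apriori}
\|A_k\|_{C^j}\leq C_{jl}(1+|k|)^{-l}\qtq{for all}j,l.
\end{equation}

Because $\hat\kappa=1$ near zero, the same convolution recovers the coefficients of any series obeying \eqref{apriori}, up to a negligible error. So we may equate coefficients in \eqref{rec}. For $|s|\leq cn$ and $k\geq1$, we get
\begin{multline*}
(-1)^kA_{n+1,k}\bigl(\tfrac{s\pm1/2}{n+1}\bigr)=\Bigl[1+\frac{2\pi ik\alpha_\pm-4\pi^2k^2\gamma_\pm}{n}\Bigr]A_{n,k}(\tfrac sn)\\
+O\bigl(n^{-2}k^m\|A_{n,k}\|_{C^m[-c,c]}+n^{-J}\bigr),
\end{multline*}
where we fix $J>3\nu+2$, and $m\geq4$ depends on $J$.

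We may assume $\eps<\nu/4$. Choose $c<\frac18$ so that $4\pi^2\gamma_\pm\geq\nu-\eps/3$ on $[-c,c]$. Put $\omega=\nu-\eps/2$ if $k=1$ and $\omega=3\nu$ if $k\geq2$. We claim that
\begin{equation}\label{decay}
\sup_{[-c,c]}|A_{n,k}|\leq C_0n^{-\omega}
\end{equation}
with $C_0\geq1$ independent of $k$ and $n$.

Suppose \eqref{decay} holds for some $n\geq k^{4m}$. Interpolation with \eqref{apriori} shows that the error term above is $O(C_0n^{-\omega-3/2})$. The bracket has modulus at most $1-(\omega+\eps/7)/n$ for large $n$. Every point of $[-c,c]$ is reached with one of the two signs. Thus \eqref{decay} holds for $n+1$, once $n$ exceeds a threshold independent of $k$ and $C_0$. For smaller $n$, and for $n\leq k^{4m}$, it follows from \eqref{apriori}.

Interpolating \eqref{decay} with \eqref{apriori} proves the bounds for $k\geq1$. The semicircle law now gives $A_0\to1$ weakly, and hence in every $C^j$.
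\end{proof}

Let us record a first consequence. By Proposition~\ref{P:crude}, $R_n$ attains its maximum at some $s=o(n)$. There $g_n'$ and $g_n''$ are $o(1)$, so \eqref{rec} gives $g_{n+1}(s+\frac12)=g_n(s)+o(1/n)$. As $S'(0)=0$, the factor $S$ also changes by $o(1/n)$. Therefore
\begin{equation}\label{incr}
m_{n+1}-m_n\geq(\tfrac12-o(1))\bar\rho_n/n.
\end{equation}

\section{The first harmonic}\label{S:7}

We still need the sign and size of $A_1(0)$. For even $\beta$, the following amplitude is the one found in \cite{DF}.

\begin{prop}\label{P:A1}
$A_1(0)\sim(-1)^{n-1}\Gamma(1+\nu)(8n)^{-\nu}$.
\end{prop}

The proof uses a tridiagonal system, related to those for Selberg correlation integrals in \cite{FR}. Let $\hat R_n(\xi)=\int e^{-i\xi x}R_n\,dx$. For $\xi\geq0$, put
$$
z=\sqrt\theta\,\xi-\sqrt n,\qquad d=\sqrt n-z,\qquad\bar d=\sqrt n+z.
$$

\begin{lmm}\label{L:ode}
We have $\hat R_n(\xi)=n\psi_1(z)$, where $\psi_0=0$ and, for $1\leq p\leq n$,
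\begin{equation}\label{psi}
\psi_p'=\sqrt{n-p}\,\psi_{p+1}-\sqrt{n-p+1}\,\psi_{p-1}-\frac{\nu\bar d}{p}\psi_p,\qquad\psi_p(-\sqrt n)=\delta_{p1}.
\end{equation}
\end{lmm}

\begin{proof}
Let $Y_p(x)=(T_1\cdots T_pN)(x\one)$. These are Schwartz functions, and $Y_1=R_n/n$. Since $\int v_1(a+x\one)\,dx=1$ for all $a$, we have $\int Y_p=\delta_{p1}$. Apply $T_2\cdots T_p$ to $(T_1+a_1)T_1N=0$. The commutation relations give $T_1^2T_2\cdots T_pN=-xY_p+\theta(p-1)Y_{p-1}$ at $x\one$. As $D=\sum T_k$, it follows that
$$
Y_p'=(n-p)Y_{p+1}-pxY_p+\theta p(p-1)Y_{p-1}.
$$
Now take Fourier transforms and write $\hat Y_p=\psi_p\prod_{j<p}\bigl(ij\sqrt{\theta/(n-j)}\bigr)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:A1}]
We pair $\psi$ with an approximate solution $h_p\phi_p$ of the adjoint system, where $\phi_p(z)=e^{-z^2/2}z^{n-p}/\sqrt{(n-p)!}$. For any functions $h_p(z)$, \eqref{psi} gives
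\begin{equation}\label{pair}
\partial_z\sum_{p\geq1}\psi_ph_p\phi_p=\sum_{p\geq1}\psi_p\phi_pr_p-\sqrt n\,\psi_1h_0\phi_0,
\end{equation}
where
$$
r_p=h_p'+z(h_{p-1}-h_p)+\frac{n-p}{z}(h_p-h_{p+1})-\frac{\nu\bar d}{p}h_p.
$$

Let $w_0=1$ and $w_p=p\int_0^1t^{p-1}(\frac{1-t}{1+t})^\nu dt$. This sequence decreases, and
$$
w_{p-1}-w_{p+1}=\tfrac{2\nu}{p}w_p,\qquad w_p=\Gamma(1+\nu)(2p)^{-\nu}\bigl(1+O(\tfrac1p)\bigr).
$$
With $\Lambda_p=n-p-z^2$, our choice of $h_p$ and the resulting $r_p$ are
\begin{align*}
h_p&=w_p\Bigl(\frac{\bar d}{2\sqrt n}\Bigr)^\nu,&r_p&=\Lambda_p\Bigl(\frac{\bar d}{2\sqrt n}\Bigr)^\nu\Bigl[\frac{w_p-w_{p+1}}{z}-\frac{\nu w_p}{p\bar d}\Bigr]&&\text{if }z\geq\tfrac12\sqrt n,\\
h_p&=\frac{\Gamma(1+\nu)}{(4d\sqrt n)^{\nu}},&r_p&=-\frac{\nu\Lambda_ph_p}{pd}&&\text{if }z<\tfrac12\sqrt n.
\end{align*}

The numbers $\phi_p^2$ are Poisson probabilities. Hence $\sum\Lambda_p^2\phi_p^2\leq z^2$ and, if $|z|\leq2\sqrt n$ and $\max(z^2,n-p)\geq n/4$, then
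\begin{equation}\label{poisson}
|\phi_p|\leq Cn^{-1/4}e^{-c\Lambda_p^2/n}.
\end{equation}
Also $\partial_z\sum\psi_p^2=-2\nu\bar d\sum\psi_p^2/p$, so $\sum\psi_p^2\leq1$. It follows that $z\geq2\sqrt n$ contributes negligibly below. It also follows that the jump of $\sum\psi_ph_p\phi_p$ at $\frac12\sqrt n$ is $O(n^{-\nu-1/2})$, since the two formulas for $h_p$ agree to leading order where $\Lambda_p=0$. We will show that
\begin{equation}\label{err}
\int_{-\sqrt n}^\infty\sum\psi_p\phi_pr_p\,dz=o(n^{-\nu-1/4}).
\end{equation}

\emph{The range $z\geq\frac12\sqrt n$.} Fix $\nu'>0$ with $\nu-\frac18<\nu'<\nu$, and let
$$
\omega_p=\bigl[p+L+\delta\sqrt n\max(d-\log n,0)\bigr]^{-2\nu'}.
$$
For $\delta$ small, $L$ large, and $d\leq\delta\sqrt n$, equation \eqref{psi} gives
\begin{align*}
\partial_z\sum\omega_p\psi_p^2&\leq\sum\Bigl[\omega_p'+\sqrt n\,(\omega_{p-1}-\omega_{p+1})-\frac{2\nu\bar d}{p}\omega_p\Bigr]\psi_p^2\\
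&\leq\bigl[2\nu'\delta+4\nu'(1+\delta)-2\nu(2-\delta)\bigr]\sqrt n\sum\frac{\omega_p\psi_p^2}{p},
\end{align*}
and the last bracket is negative. For $d\geq\delta\sqrt n$, we have $\omega_p\leq Cn^{-2\nu'}$ and use the unweighted identity. Together, these yield
$$
\int_{\sqrt n/2}^\infty\sum\frac{\omega_p\psi_p^2}{p}\,dz\leq Cn^{-2\nu'-1/2}.
$$

By \eqref{poisson}, terms with $p<\sqrt n\,(d-\log n)$ are negligible. For the others, $pr_p^2/\omega_p\leq C\Lambda_p^2/(np)$. As $\phi_p^2$ is a gamma density in $z^2$, we have $\int_{\sqrt n/2}^\infty\Lambda_p^2\phi_p^2\,dz\leq C\sqrt n$. By Cauchy--Schwarz, this range contributes $O(n^{-\nu'-1/2}\sqrt{\log n})$ to \eqref{err}.

\emph{The range $z<\frac12\sqrt n$.} Here $|r_p|\leq Cn^{-\nu-1/2}|\Lambda_p|/p$. Splitting the sum at $p=d\bar d/2$, we find that for $\bar d\geq1$,
$$
\Bigl(\sum\phi_p^2r_p^2\Bigr)^{1/2}\leq Cn^{-\nu}\bigl[n^{-1/4}e^{-c\bar d^2}+n^{-1/2}/\bar d\,\bigr].
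$$
So it suffices to consider $\bar d\in[0,K]$ with $K$ fixed. There $n^{\nu+1/4}|\phi_pr_p|\leq C/p$, so by Cauchy--Schwarz it suffices to consider fixed $p$. The functions $n^{\nu+1/4}\phi_pr_p$ are then equicontinuous in $\bar d$, and we need only show that $\psi_p\to0$ weakly on $[0,K]$. By Plancherel,
\begin{equation}\label{planch}
\int\psi_1^2\,dz\leq Cn^{-2}\int R_n^2\,dx\leq Cn^{-1/2}.
\end{equation}
Dividing \eqref{psi} by $\sqrt n$ shows that $\psi_{p+1}-\psi_{p-1}\to0$ weakly. Induction on $p$ completes the proof of \eqref{err}.

Integrating \eqref{pair}, we now have
\begin{equation}\label{echo}
(h_1\phi_1)(-\sqrt n)=\sqrt n\int_{-\sqrt n}^\infty\psi_1h_0\phi_0\,dz+o(n^{-\nu-1/4}).
\end{equation}
Put $\phi_*=\phi_0(\sqrt n)\sim(2\pi n)^{-1/4}$ and $h_*=\Gamma(1+\nu)(8n)^{-\nu}$. The left side equals $(-1)^{n-1}h_*\phi_*$. The integrand is concentrated near $z=\pm\sqrt n$.

Near $-\sqrt n$, we have $h_0\phi_0=(-1)^nh_*\phi_*[e^{-\theta\xi^2}+O(n^{-1/2})]$ in $L^2$. By \eqref{planch}, the evenness of $\hat R_n$, and Proposition~\ref{P:harm}, this part contributes $(-1)^nh_*\phi_*(1+o(1))$.

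Near $\sqrt n$, up to a negligible error, $h_0\phi_0=\phi_*\chi_n(\xi-2\pi\bar\rho_n)$, where $\chi_n$ is bounded in Schwartz space and $\chi_n(0)=1$. This part contributes
$$
\phi_*\sqrt{\theta/n}\int R_n(x)e^{-2\pi i\bar\rho_nx}\hat\chi_n(x)\,dx.
$$
We insert Proposition~\ref{P:harm} with $\eps<\frac12$, noting that $s=\bar\rho_nx+O(|x|^3/\sqrt n)$. The terms with $k\neq1$ are negligible by non-stationary phase. The term $k=1$ gives $\phi_*[2A_1(0)+o(n^{-\nu})]$. Thus \eqref{echo} yields $A_1(0)\sim(-1)^{n-1}h_*$.
\end{proof}

\section{The most stably singular matrix}\label{S:8}

We first show that the maximizers are scalar and then locate them.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $\eps=\eps_1$ in Proposition~\ref{P:out}, and call a large $n$ \emph{good} if \eqref{gain} holds. For good $n$, Propositions~\ref{P:out} and~\ref{P:scalar} show that maximizers exist and are all scalar. In particular, $M_n=m_n$. If $n$ is large but not good, then \eqref{incr} gives
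$$
0\leq M_n-m_n\leq M_{n-1}-m_{n-1}-cn^{-1/2}.
$$
As $\sum n^{-1/2}=\infty$, there are arbitrarily large good $n$. The same inequality shows that the successor of a large good number is good. So all large $n$ are good.

It remains to maximize $R_n$. By Proposition~\ref{P:crude}, its maximizers have $s=o(n)$. We apply Proposition~\ref{P:harm} with $\eps$ and $c$ small, and write
$$
R_n/\bar\rho_n=\cF(s/n,s)\qtq{where}\cF(t,s)=S(t)\sum A_k(t)e^{2\pi iks}.
$$
Note that $\cF(-t,-s)=\cF(t,s)$. Moreover, $(SA_0)''\leq-2$ and $\cF_{tt}\leq-2$ for $|t|\leq c$.

If $\beta<1$, then $\nu>2$. The second derivative of $\cF(s/n,s)$ is at most $-2n^{-2}+O(n^{-\nu+\eps})<0$, and so zero is the unique maximizer.

Now let $\beta\geq1$. Comparison with $s=0$ shows that at a maximizer, $t=s/n$ obeys $t^2\leq Cn^{-\nu+\eps}$. So we may restrict to $|t|\leq n^{-\nu/3}$. Put $s_0=0$ for odd $n$ and $s_0=\frac12$ for even $n$. By Propositions~\ref{P:harm} and~\ref{P:A1},
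\begin{equation}\label{cosine}
\cF(t,s)-S(t)A_0(t)=2|A_1(0)|\bigl[\cos2\pi(s-s_0)+o(1)\bigr],
\end{equation}
and the same holds for all derivatives in $s$. Thus $\cF(t,\cdot)$ has a unique maximum modulo one. It is non-degenerate and located at $s_*(t)=s_0+o(1)$, with $s_*(0)=s_0$.

The envelope $\Phi(t)=\cF(t,s_*(t))$ plays the role of Sonin's function. It is even, and
$$
\Phi''=\cF_{tt}-\cF_{ts}^2/\cF_{ss}\leq-2+O(n^{-\nu+2\eps})<0.
$$
So $\Phi(s/n)$ decreases strictly with $|s|$. It dominates $R_n/\bar\rho_n$, with equality when $s=s_*(s/n)$. For odd $n$, equality holds at $s=0$, which is therefore the unique maximizer. For even $n$, equality holds at some $s=\frac12+o(1)$, so all maximizers have $|s|\leq\frac12+o(1)$.

Suppose $n$ is even and $\beta>1$. Then $n^{-2}=o(n^{-\nu})$. By \eqref{cosine}, after subtracting a constant and dividing by $2|A_1(0)|$, the function $\cF(s/n,s)$ converges to $-\cos2\pi s$ in $C^2[-1,1]$. Hence there are exactly two maximizers, at $s=\pm(\frac12+o(1))$. This gives $x_{n,\beta}\sim1/(2\bar\rho_n)=\pi\sqrt{\beta/(8n)}$.

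Lastly, suppose $n$ is even and $\beta=1$. Then $2|A_1(0)|\sim1/(16n^2)$, and so
\begin{equation}\label{crit}
n^2\frac{d^2}{ds^2}\cF(s/n,s)\to\frac{\pi^2}{4}(\cos2\pi s-1)\qtq{in}C^2[-1,1].
\end{equation}
In this borderline case we need one exact fact. In terms of the orthonormal Hermite functions $\varphi_k$, the GOE density \cite{Me} is
$$
R_n(x)=\sum_{k<n}\varphi_k(x)^2+\sqrt{n/2}\,\varphi_{n-1}(x)\int_0^x\varphi_n.
$$
The sum has derivative $-\sqrt{2n}\,\varphi_n\varphi_{n-1}$. As $\varphi_n$ is even and $\varphi_{n-1}$ is odd,
$$
R_n'(x)=\sqrt{n/2}\,\Bigl[\varphi_{n-1}'(x)\int_0^x\varphi_n-\varphi_{n-1}(x)\varphi_n(x)\Bigr]=O(x^3).
$$
So the left side of \eqref{crit} has a double zero at the origin. By the $C^2$ convergence, it is negative for $0<|s|\leq\frac34$ when $n$ is large. Therefore zero is the unique maximizer.
\end{proof}

\end{document}
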